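# Training Away the Curse of Dimensionality of Input-Dependent Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent randomized smoothing lets the variance of the Gaussian noise depend on the input. Súkeník, Kuvshinov and Günnemann showed that, in dimension $N$, its certificate tolerates relative changes of the variance only of order $1/\sqrt N$. The obstacle is a worst-case base classifier that measures the noise level. We ask whether training produces such classifiers, and show that this is decided by the law of the variance used for Gaussian data augmentation. With a fixed training variance, even the Bayes classifier can suffer the full curse. The trained classifier is stable under changes of the variance, uniformly over all dimensions and data distributions, if and only if the training variance has a directly Riemann integrable density. For suitable densities and a base classifier with excess risk $\mathcal E$, the factor $\sqrt N$ is replaced for most inputs by $1+\mathcal E\sqrt N$, and this order is optimal. Finally, training with a shifted exponential variance gives a dimension-free bound on the robust error for all variance functions with values in a given range, including discontinuous ones.

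## 1 Introduction

Small perturbations of an input can change the prediction of a neural network (Szegedy et al., 2013). Randomized smoothing (RS) protects against this by averaging a base classifier over Gaussian noise (Lecuyer et al., 2019; Cohen et al., 2019). If the noise has standard deviation $\sigma$ and the two leading classes have probabilities $p_A$ and $p_B$, the prediction is constant within the radius $\frac\sigma2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$.

No single $\sigma$ suits all inputs, which motivates input-dependent RS (IDRS) with a function $\sigma(x)$. Súkeník et al. (2022) found a serious obstacle. When two inputs use different variances, the worst-case base classifier is bounded by a sphere, and in high dimension it detects very small changes of the noise level. By their Corollary 2.5, knowledge of $p_A$ at $x$ cannot certify $x'$ once

$$\frac{\sigma(x')^2}{\sigma(x)^2}<1-2\sqrt{\frac{-\log(1-p_A)}{N}}.$$

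Call $\sigma$ *$r$-semi-elastic* if $\log\sigma$ is $r$-Lipschitz. At fixed confidence, their method can then certify a radius $R$ only if $rR=O(1/\sqrt N)$.

This theorem guards against all base classifiers. The ones in use, however, minimize a loss on noisy data. **Does training produce classifiers that suffer from the curse, and can it be arranged not to?**

We make four contributions. First, we show that ordinary training at a fixed variance can produce the curse as a real attack, on data for which constant smoothing works well (Theorem 2.1). Second, we characterize the laws of the training variance that give dimension-free stability (Theorem 2.2). Third, we show that the constant-variance radius is nearly valid for most inputs when $rR(1+\mathcal E\sqrt N)$ is small, where $\mathcal E$ is the excess risk of the base classifier. This condition has the optimal order (Theorems 3.1 and 3.2). Fourth, we give a training law under which the Bayes classifier needs no semi-elasticity at all (Theorem 4.1).

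The test-time noise stays Gaussian, and the positive results assume nothing about the data distribution. They hold with a stated probability over the test input, so they are consistent with the worst-case theorem. All proofs are in Appendix B.

## 2 Trained Classifiers and the Curse of Dimensionality

Let $\mathcal C$ be a finite set of classes and $(X,Y)\in\mathbb R^N\times\mathcal C$ a random labeled input. Let $W$ be an independent standard Brownian motion in $\mathbb R^N$, so that $W_t\sim\mathcal N(0,tI)$. Norms are Euclidean.

A *base classifier* is a measurable map $F$ from $\mathbb R^N$ to the probability vectors on $\mathcal C$. A hard classifier is identified with a map taking the one-hot values $e_C$. Put

$$G_F(x,t)=\mathbb E\,F(x+W_t),\qquad g_F(x)=\arg\max_C\,G_F(x,\sigma(x)^2)_C .$$

We call $G_F(x,\cdot)$ the *profile* at $x$. It is smooth on $(0,\infty)$. The *robust error* at radius $R$ is the probability that $g_F(x')\ne Y$ for some $x'$ with $\|x'-X\|\le R$.

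We use the following form of the constant-variance certificate (Cohen et al., 2019; Salman et al., 2019). For every measurable $h:\mathbb R^N\to[0,1]$,

$$\mathbb E\,h(x'+W_t)\ \ge\ \Phi\Big(\Phi^{-1}\big(\mathbb E\,h(x+W_t)\big)-\frac{\|x-x'\|}{\sqrt t}\Big).\tag{1}$$

A *training law* is a probability measure $\nu$ on $(0,\infty)$. Each training example receives an independent variance $T\sim\nu$, and the classifier sees only $X+W_T$. Ordinary Gaussian augmentation corresponds to a point mass. The population minimizer of both the cross-entropy and the squared loss is

$$F_\nu(y)=\mathbb E[e_Y\mid X+W_T=y].$$

The Bayes classifier is $f_\nu=\arg\max F_\nu$, with ties broken by a fixed rule. Its error is $\operatorname{err}_\nu=\mathbb P(f_\nu(X+W_T)\ne Y)$. We begin with ordinary augmentation.

**Theorem 2.1 (training can produce the curse).** *For every $\gamma\in(0,1)$ there is a $K>0$ such that, for all sufficiently large $N$, some data distribution with $Y\in\{-1,1\}$ and last coordinate $X_N=0$ has the following properties.*

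1. *$\operatorname{err}_\nu\le\gamma\,\mathbb ET$ for every training law $\nu$.*
2. *Let $f$ be the Bayes classifier for $T\equiv1$. With probability at least $1-\gamma$ over $X$, we have $G_f(X,t)_{\operatorname{sign}(t-1)}\ge0.99$ for all $t\in[1/2,2]$ with $|t-1|\ge K/\sqrt N$.*

Away from its training variance, this classifier ignores the label and reports the noise level. Constant smoothing with $\sigma=1$ works well: by (1) and Markov's inequality, its robust error at radius $R$ is at most $\gamma/\Phi(-R)$.

Now fix $r>0$ and let $\sigma(x)^2$ be $e^{2rx_N}$ clipped to $[1/2,2]$. This $\sigma$ is $r$-semi-elastic and equals 1 on the data. For large $N$, moving $x_N$ by $\pm K/(r\sqrt N)$ changes the variance by at least $K/\sqrt N$. By part 2 and (1), the attacker can then choose the prediction. The robust error of IDRS is therefore at least $1-\gamma$ at a radius that tends to zero.

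To see which training laws prevent such behavior, we measure how far the profile can move around a typical training variance:

$$\Theta_\nu(s)=\sup_{N,\ \mathcal C,\ (X,Y)}\ \mathbb E\ \sup_{t>0,\ |t-T|\le s}\big\|G_{F_\nu}(X,t)-G_{F_\nu}(X,T)\big\|^2 .$$

The outer supremum includes the dimension. We say that $\nu$ *removes the curse* if $\Theta_\nu(s)\to0$ as $s\to0$.

Densities are extended by zero to $(-\infty,0]$. A density $w$ is *directly Riemann integrable* if it is continuous almost everywhere and $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}w<\infty$. This is the condition familiar from the key renewal theorem (Feller, 1971). Define

$$\omega_w(s)=\int_{\mathbb R}\Big(\sup_{[t-s,t]}w-\inf_{[t-s,t]}w\Big)\,dt .$$

**Theorem 2.2 (which training laws remove the curse).** *A training law $\nu$ removes the curse if and only if it has a directly Riemann integrable density $w$. In that case*

$$\Theta_\nu(s)\le60\,\omega_w(2s).$$

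*If $w$ has finite total variation $V$ on $\mathbb R$, then $\Theta_\nu(s)\le120\,Vs$.*

Table 1 lists some natural choices. Having a density is not sufficient. If the standard deviation is uniform on $(0,b)$, the variance has a density proportional to $t^{-1/2}$, which is unbounded.

*Table 1: Consequences of Theorem 2.2.*

| Training noise | Removes the curse |
|---|---|
| One level, or finitely many levels | no |
| Standard deviation uniform on $(0,b)$ | no |
| Standard deviation uniform on $(a,b)$, $a>0$ | yes |
| Variance uniform on $(a,b)$, $a\ge0$ | yes |
| Variance log-normal or shifted exponential | yes |

## 3 How to Use IDRS with a Trained Classifier

A real network only approximates $F_\nu$. Define the *excess risk* of a base classifier by

$$\mathcal E(F)=\mathbb E\,\|F(X+W_T)-F_\nu(X+W_T)\|^2 .$$

This is the excess squared loss. By Pinsker's inequality, it is at most the excess cross-entropy. For a hard classifier it includes the cost of rounding, so the intended use is to smooth the softmax output.

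Fix a range of variances $J=[t_-,t_+]$ with $0<t_-<t_+$. We make two design choices.

* **Training.** The law $\nu$ has a density $w$ of finite total variation $V$, and $w\ge w_0>0$ on $J$.
* **Testing.** We use $\sigma(x)=\sigma_b\,\phi(x)$, where $\phi$ is any $r$-semi-elastic function. The base level $\sigma_b$ is drawn once, after $F$ and $\phi$ are fixed and independently of $X$, with $\log\sigma_b^2$ uniform on an interval of length $\ell$. All resulting values $\sigma(x)^2$ lie in $J$.

A clipped version of the nearest-neighbor design of Súkeník et al. (2022) has this form. The attacker may know $\sigma_b$. Let $p_A\ge p_B$ be the two largest entries of $G_F(X,\sigma(X)^2)$.

**Theorem 3.1 (robust radius).** *Let $F$ be any base classifier and $R,\varepsilon>0$. Outside an event of probability at most*

$$\frac{rR}{\varepsilon^2}\cdot\frac{480\,Vt_++23\,\mathcal E(F)\sqrt N}{\ell\,w_0t_-}\tag{2}$$

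*over $(X,\sigma_b)$, the following holds. If $p_A-p_B>2\varepsilon$, then $g_F$ is constant on the open ball around $X$ of radius*

$$\min\Big\{R,\ \frac{\sigma(X)e^{-rR}}2\big(\Phi^{-1}(p_A-\varepsilon)-\Phi^{-1}(p_B+\varepsilon)\big)\Big\}.\tag{3}$$

The dimension enters only through the product $\mathcal E(F)\sqrt N$. With the design, $\varepsilon$ and the failure probability fixed, the tolerated value of $rR$ has order

$$\frac1{1+\mathcal E(F)\sqrt N}.$$

For excess risk of constant order, this is the threshold of Súkeník et al. (2022). For excess risk $O(1/\sqrt N)$, it is independent of the dimension. The whole interpolation is sharp.

**Theorem 3.2 (optimality).** *Let $\nu$ be uniform on $J=[1,8]$, let $\log\sigma_b^2$ be uniform on $[\log2,\log4]$, and let $\log\phi(x)$ be $rx_1$ clipped to $[-1/4,1/4]$. There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $R\le1/4$, that $c_1/\sqrt N\le rR\le1/4$, and that $\mathcal E_0\ge0$. Then there are two-class data and a base classifier $F$ with $\mathcal E(F)\le\mathcal E_0$ such that, with probability at least*

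$$c_0\min\{1,\ rR(1+\mathcal E_0\sqrt N)\},$$

*we have $p_A\ge0.9$ and $g_F$ changes at a distance less than $R$ from $X$.*

On this event, the radius (3) with $\varepsilon=0.1$ equals $R$. So in the stated range, at this $\varepsilon$, the failure probability (2) is optimal up to a constant factor.

## 4 The Design of the Training Noise

Variance functions obtained by per-input optimization (Alfarra et al., 2022), or computed by a second network, may have no useful semi-elasticity. To cover them, we propose training with

$$T=t_-+\tau,\qquad\tau\text{ exponential with rate }\lambda .\tag{4}$$

This law is admissible in Section 3, with $V=2\lambda$ and $w_0=\lambda e^{-\lambda(t_+-t_-)}$. Its lack of memory gives more.

**Theorem 4.1 (arbitrary variance functions).** *Let $\nu$ be the law (4) with $t_-\ge0$, and let $f=f_\nu$. The following statements hold for every data distribution in every dimension.*

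1. *The probability that $f(X+W_{T-u})\ne Y$ for some rational $u\in[0,\tau)$ is at most $2\operatorname{err}_\nu$.*
2. *Let $0<t_-<t_+$ and $R\ge0$. Outside an event of probability at most*

$$2e^{\lambda(t_+-t_-)}\,\frac{\operatorname{err}_\nu}{\Phi(-R/\sqrt{t_-})}\tag{5}$$

*over $(X,Y)$, we have $G_f(x',t)_Y>1/2$ for all $\|x'-X\|\le R$ and all $t\in[t_-,t_+]$.*

Thus (5) bounds the robust error of IDRS for every variance function with $\sigma(x)^2\in[t_-,t_+]$. It holds even if the attacker chooses the variance. For $\lambda=1/(t_+-t_-)$, the prefactor is $2e$.

Part 1 extends the reflection principle from half-spaces to Bayes classifiers. The noise path is at most twice as likely to be misclassified along the way as at its endpoint. The constant 2 is attained for $N=1$, $t_-=0$ and $X=Y$ uniform on $\{-1,1\}$.

Return to the data and the variance function that follow Theorem 2.1. Ordinary training gave robust error at least $1-\gamma$ at a vanishing radius. Training with $t_-=1/2$ and $\lambda=1$ gives $\operatorname{err}_\nu\le3\gamma/2$. By (5) with $t_+=2$, the robust error at radius $R$ is now at most $14\gamma/\Phi(-\sqrt2R)$, whatever the dimension. Only the augmentation has changed.

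## 5 Related Work

The closest work is that of Súkeník et al. (2022), from whom we take the setting, the use of semi-elasticity and the role of spherical decision boundaries. Jeong et al. (2021, Appendix B) prove a related obstruction for noise with finite kurtosis. Both results concern worst-case base classifiers.

Other methods avoid the obstruction by changing the smoothed classifier. Wang et al. (2021) and Alfarra et al. (2022) store previously certified regions. Jeong & Shin (2023) cascade finitely many noise levels, and Lyu et al. (2024) compose adaptive steps under a fixed noise budget. Sun et al. (2025) require the variance to be constant on the certified ball and verify this with a second smoothed model. Our results apply to unmodified Gaussian IDRS and let the variance change inside the ball by an amount independent of $N$.

Training across noise levels is an existing practice, which Hase et al. (2024) use for RS with sample-wise noise. Pal & Sulam (2023) analyze noise-augmented training through population-level classifiers, for the clean accuracy of constant smoothing. Our example in Theorem 2.1 follows the idea of Tsipras et al. (2019) that many weak features can outweigh one robust feature.

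The classifier $F_\nu$ is an analogue of a blind denoiser. Kadkhodaie et al. (2026) and Sahraee-Ardakan et al. (2026) study such denoisers, and show that the noise level can be inferred when the data have low intrinsic dimension. We do not need the noise level to be identifiable.

Our proofs use classical ideas. Deriving dimension-free maximal inequalities from reversed martingales goes back to Rota (1962) and Stein (1970). At a known noise level, the posterior martingale is the basic object of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Time reversal of killed Markov processes, which underlies Theorem 4.1, was developed by Nagasawa (1964).

## 6 Conclusions

For trained base classifiers, the curse of dimensionality of IDRS depends on how they were trained. A fixed training variance can create it, and directly Riemann integrable densities are exactly the laws that remove it for all data. For densities of bounded variation, the remaining dependence on the dimension is proportional to the excess risk.

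The results have limits. They are guarantees over the data distribution, and certifying an individual input takes additional queries (Appendix A.2). Theorem 4.1 concerns the exact Bayes classifier. The constants in (2) are too large to promise numerical gains on standard image datasets, and we do not claim that the dependence on $\varepsilon$ is optimal. We report no experiments. Measuring the profiles of networks trained with (4) is the natural next step.

## A More on Theory

### A.1 Why Does a Random Training Variance Help?

Start at $X+W_T$ and follow the noise path backwards towards $X$. An observer of this path gains information, so the posterior of the label is a martingale.

If the variance is exponential and the path has not yet ended, the prior law of the remaining variance is the same exponential. The observer's posterior is then the fixed function $F_\nu$ evaluated at the current point. Doob's inequalities control its fluctuations, and they do not involve the dimension.

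For a general density, the prior of the remaining variance changes along the way. Our proof places a martingale underneath $F_\nu$ and bounds the missing mass by $\omega_w$.

### A.2 Can an Individual Input Be Certified?

Yes, with more evaluations. For any base classifier, formula (8) below, applied to $F_C-1/2$, shows that $G_F(x,e^z)_C$ is $\sqrt{N/8}$-Lipschitz in $z$. Values on a grid of $O(1+rR\sqrt N/\varepsilon)$ variances therefore determine the profile to accuracy $\varepsilon$ over all variances reachable within distance $R$. Applying (1) to the least favorable bounds gives a certificate that is valid for every $F$.

Validity alone does not make this certificate large, since the true robust radius in Theorem 2.1 tends to zero. The proof of Theorem 3.1 supplies what is missing. It bounds the probability that the profile moves by more than $\varepsilon$ on this range.

## B Proofs

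Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For an integrable $v\ge0$, put

$$\mathbf U[v](y)=\int_0^\infty v(t)\,\mathbb E[e_Y\varphi_t(y-X)]\,dt,\qquad U[v]=\sum_C\mathbf U[v]_C .$$

Then $\int U[v]\,dy=\int_0^\infty v\,dt$. If $\nu$ has density $w$, then $F_\nu=\mathbf U[w]/U[w]$ almost everywhere. Noisy inputs have absolutely continuous laws, so Lebesgue-null sets play no role.

For a nonzero such $v$, let $\mathbb M$ be the product of $v(\tau)\,d\tau$ on $(0,\infty)$ with the law of $(X,Y,W)$. We write $\mathbb M[\cdot]$ for integrals. Conditional expectations and Doob's inequalities apply to this finite measure by normalization. Put $S_u=X+W_{\tau-u}$ for $0\le u<\tau$, and let $S_u$ be a cemetery state for $u\ge\tau$. Let $\mathcal F_u$ be generated by $(S_a)_{0\le a\le u}$.

**Lemma B.1.** *For $u\ge0$ and bounded measurable $\chi$, almost everywhere on $\{\tau>u\}$,*

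$$\mathbb M[\chi(\tau)e_Y\mid\mathcal F_u]=\frac{\mathbf U[(\chi v)(\cdot+u)]}{U[v(\cdot+u)]}(S_u).$$

*On this event, $S_u$ has density $U[v(\cdot+u)]$.*

*Proof.* The event $\{\tau>u\}$ belongs to $\mathcal F_u$. On it, observing $(S_a)_{a\le u}$ is equivalent to observing $S_u$ and the increments $(W_{\tau-u+a}-W_{\tau-u})_{0\le a\le u}$. Given $(\tau,X,Y,W_{\tau-u})$, these increments form a standard Brownian motion. They can therefore be dropped from the conditioning. The triple $(\tau-u,Y,S_u)$ has density $v(t+u)\,\mathbb E[\mathbf 1_{Y=C}\,\varphi_t(y-X)]$ at $(t,C,y)$ for $t>0$. Bayes' formula gives the claim. ∎

Several examples use isotropic data. Suppose that, given $Y=C$, the vector $X+W_T$ is a mixture of the laws $\mathcal N(0,zI)$ with mixing density $b_C(z)$. For $N\ge3$ and $y\neq0$, the function $z\mapsto\varphi_z(y)$ is proportional to the density of $\|y\|^2/\chi^2_{N-2}$. Hence

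$$F_\nu(y)_C\ \propto\ \mathbb P(Y=C)\ \mathbb E\,b_C\big(\|y\|^2/\chi^2_{N-2}\big).\tag{6}$$

**Lemma B.2.** *Let $a_0,a_1$ be continuous, compactly supported probability densities on $\mathbb R$. Put $b_i=a_i*\nu$, and let $\eta=b_1/(b_0+b_1)$ on the open set $O=\{b_0+b_1>0\}$. Then*

$$\Theta_\nu(s)\ge\int_O b_0(z)\sup_{0\le u\le s,\ z+u\in O}|\eta(z+u)-\eta(z)|^2\,dz .$$

*Proof.* A common translation of $a_0,a_1$ leaves the integral unchanged, so assume that both are supported in $(0,\infty)$. Let $Y$ be uniform on $\{0,1\}$, draw $T_0$ from $a_Y$, and let $X=\sqrt{T_0}\,Z$ with $Z$ standard Gaussian. Realize all dimensions on one probability space by using infinite Gaussian sequences.

The functions $b_i$ are bounded and continuous. By (6), $F_\nu(y)_1\to\eta(z)$ whenever $N\to\infty$ and $\|y\|^2/N\to z\in O$. For fixed $u\ge0$, the strong law of large numbers gives $\|X+W_{T+u}\|^2/N\to T_0+T+u$. Integrating out $W$, bounded convergence gives

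$$G_{F_\nu}(X,T+u)_1\to\eta(T_0+T+u)$$

almost surely on the event $\{T_0+T+u\in O\}$. This holds simultaneously for all rational $u\in[0,s]$.

The event $Y=0$ has probability $1/2$, and given this event $T_0+T$ has density $b_0$. With two classes, the squared distance between probability vectors is twice the squared difference of one coordinate. Fatou's lemma and the continuity of $\eta$ finish the proof. ∎

### Theorem 2.1 (training can produce the curse)

*Proof.* Put $n=N-2$, $h=n^{-1/2}$ and $m=\gamma^{-1/2}$. Let $Y$ be uniform on $\{-1,1\}$ and $X=(mY,X',0)$, where $X'=0$ if $Y=-1$ and $X'\sim\mathcal N(0,hI_n)$ if $Y=1$.

By Chebyshev's inequality, the sign of the first coordinate of $X+W_T$ differs from $Y$ with probability at most $\mathbb ET/m^2$. The Bayes classifier does at least as well, which proves part 1.

For $T\equiv1$, the Bayes classifier is the sign of the log-likelihood ratio

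$$L(y)=2my_1+\frac h{2(1+h)}\big(\|y'\|^2-nz\big),\qquad z=\frac{(1+h)\log(1+h)}h\in[1,1+h].$$

With probability at least $1-2/n$, we have $\|X'\|^2\le2\sqrt n$. Condition on such an $X$ and let $t\in[1/2,2]$. Then $L(X+W_t)$ has mean

$$2m^2Y+\frac{\sqrt n\,(t-1)+\theta}{2(1+h)},\qquad\theta=h\|X'\|^2-\sqrt n\,(z-1)\in[-1,2].$$

Its variance is

$$4m^2t+\frac{h^2}{4(1+h)^2}\big(2nt^2+4t\|X'\|^2\big)\le8m^2+6 .$$

If $|t-1|\ge K/\sqrt N$ and $N\ge3$, then $\sqrt n\,|t-1|\ge K/2$. For $K$ large in terms of $m$, the mean has the sign of $t-1$ and exceeds ten standard deviations in absolute value. Chebyshev's inequality proves part 2 once $n\ge2/\gamma$. ∎

### Theorem 2.2 (which training laws remove the curse)

*Proof of sufficiency and of the bounds.* Let $w$ be directly Riemann integrable. Fix $s>0$ and put

$$\overline v(t)=\sup_{[t-s,t]}w,\qquad\underline v(t)=\inf_{[t-s,t]}w,\qquad\omega=\omega_w(s).$$

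The function $\overline v$ is integrable, and $\underline v(t)=0$ for $t\le s$. For $0\le u\le s$,

$$\underline v(\cdot+u)\le w\le\overline v(\cdot+u).\tag{7}$$

Use the measure $\mathbb M$ with $v=\overline v$, and put $\chi=\underline v/\overline v$, with $0/0=0$. Define the martingales

$$M_u=\mathbb M[\chi(\tau)e_Y\mid\mathcal F_u],\qquad D_u=\mathbb M[1-\chi(\tau)\mid\mathcal F_u]=1-\sum_C(M_u)_C .$$

By Lemma B.1 and (7), $M_u\le F_\nu(S_u)$ coordinatewise on $\{\tau>u\}$. On this event, $F_\nu(S_u)-M_u$ is therefore a nonnegative vector whose coordinates sum to $D_u$. Below, suprema over $u$ run over the rational multiples of $s$ in $[0,s]$.

*The missing mass.* We have $0\le D_u\le1$ and $\mathbb M[D_u]=\omega$. Doob's maximal inequality gives $\mathbb M(\sup_uD_u>a)\le\omega/a$. Integrating against $2a\,da$ on $[0,1]$ yields $\mathbb M[\sup_uD_u^2]\le2\omega$.

*The martingale increment.* Put $Q=\int\|\mathbf U[w]\|^2/U[w]\,dy$. On $\{\tau\le s\}$ we have $\chi(\tau)=0$ and hence $M_s=0$. Lemma B.1 and (7) give

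$$\mathbb M[\|M_s\|^2]=\int\frac{\|\mathbf U[\underline v(\cdot+s)]\|^2}{U[\overline v(\cdot+s)]}\,dy\le Q .$$

For the other endpoint, use $\|a\|^2/b\ge2\langle a,F_\nu\rangle-b\|F_\nu\|^2$, valid for vectors $a$ and scalars $b>0$:

$$\begin{aligned}\mathbb M[\|M_0\|^2]&\ge\int\Big(2\langle\mathbf U[\underline v],F_\nu\rangle-U[\overline v]\,\|F_\nu\|^2\Big)dy\\&=Q-2\int\langle\mathbf U[w-\underline v],F_\nu\rangle\,dy-\int U[\overline v-w]\,\|F_\nu\|^2\,dy\\&\ge Q-2\omega .\end{aligned}$$

By orthogonality of martingale increments, $\mathbb M[\|M_s-M_0\|^2]\le2\omega$. Doob's $L^2$ inequality gives $\mathbb M[\sup_u\|M_u-M_0\|^2]\le8\omega$.

*Combining the two.* Nonnegative vectors $d,d'$ satisfy $\|d-d'\|^2\le\|d\|^2+\|d'\|^2$. Hence, for indices $u,u'<\tau$,

$$\|F_\nu(S_u)-F_\nu(S_{u'})\|\le\Xi:=2\sup_u\|M_u-M_0\|+\sqrt2\,\sup_uD_u .$$

The two estimates above give $\mathbb M[\Xi^2]\le(2\sqrt8+2)^2\omega\le60\,\omega$.

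Given $(\tau,X,Y)$, the expectation of $F_\nu(S_u)$ is $G_{F_\nu}(X,\tau-u)$. Jensen's inequality and continuity of the profile now give

$$\int\overline v(\tau)\ \mathbb E\sup_{t,t'\in[\tau-s,\tau]\cap(0,\infty)}\|G_{F_\nu}(X,t)-G_{F_\nu}(X,t')\|^2\,d\tau\le60\,\omega .$$

Since $\overline v(t+s/2)\ge w(t)$, we conclude that $\Theta_\nu(s/2)\le60\,\omega_w(s)$.

As $s\to0$, the integrand of $\omega_w(s)$ tends to zero at every continuity point of $w$. For $s\le1$ it is dominated by the integrable function $\sup_{[t-1,t]}w$. Thus $\omega_w(s)\to0$.

Finally, let $V(t)$ be the variation of $w$ on $(-\infty,t]$. If the total variation $V$ is finite, then $\omega_w(s)\le\int(V(t)-V(t-s))\,dt=Vs$. ∎

*Proof of necessity.* Assume that $\Theta_\nu(s)\to0$. For integers $j\ge1$ and $k$, put

$$\psi_j(z)=j(1-j|z|)_+,\qquad w_j=\psi_j*\nu,\qquad h_{j,k}=\max_{[k,k+1]}w_j .$$

*Step 1: the number $H^*=\sup_j\sum_kh_{j,k}$ is finite.* Suppose that it is not. Fix an integer $L\ge1$ with $\mathbb P(T\le L)\ge1/2$. Let $n\ge1$ be any integer and put $n'=n(L+4)$. Choose $j$ and a finite set $\mathcal K$ of indices with $h_{j,k}>0$ such that

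$$H:=\sum_{k\in\mathcal K}h_{j,k}\ge136\,n'(L+6).$$

Put $\pi_k=h_{j,k}/H$. We apply Lemma B.2 to

$$a_0(z)=\sum_{k\in\mathcal K}\pi_k\,\psi_1(z-k-2),\qquad a_1(z)=\frac1{n'}\sum_{i=0}^{n'-1}\psi_j(z-i/n).$$

Let $\beta_k$ be the maximum of $b_0$ on $[k+1,k+L+4]$. The function $b_0$ is a mixture of translates of $\psi_1\le1$. The support of each translate meets at most $L+6$ of these intervals, so $\sum_k\beta_k\le L+6$.

Draw $k$ from $\pi$, and let $z$ be the sum of $k+2$ and independent samples from $\psi_1$ and $\nu$. Then $z$ has density $b_0$. Consider the three events

$$z\in[k+1,k+L+3],\qquad\beta_k\le8(L+6)\pi_k,\qquad b_1(z)\le8\,b_0(z).$$

The first has probability at least $1/2$. By Markov's inequality, each of the other two fails with probability at most $1/8$. So all three hold with probability at least $1/4$, and then $\eta(z)\le8/9$.

Let $t_k\in[k,k+1]$ attain $h_{j,k}$. The points $t_k+i/n$, $0\le i<n'$, start at or below $k+1$ and end at or above $k+L+3$. When the three events hold, one of these points is $z+u$ with $u\in[0,1/n]$, and

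$$b_1(z+u)\ge\frac{H\pi_k}{n'}\ge17\beta_k\ge17\,b_0(z+u).$$

Thus $\eta(z+u)\ge17/18$. Lemma B.2 gives $\Theta_\nu(1/n)\ge1/(4\cdot18^2)$ for every $n$, a contradiction.

*Step 2: a density exists.* We have $w_j\le H^*$ and $w_j(z)\,dz\to\nu$ weakly. Hence $\nu$ has a density $w\le H^*$. By Lebesgue's differentiation theorem, the set $\Lambda$ on which $w_j\to w$ has full measure. Fatou's lemma gives $\sum_k\sup_{\Lambda\cap[k,k+1]}w\le H^*$.

*Step 3: continuity.* Define

$$w^+(z)=\lim_{\delta\downarrow0}\ \sup_{\Lambda\cap(z-\delta,z+\delta)}w,\qquad w^-(z)=\lim_{\delta\downarrow0}\ \inf_{\Lambda\cap(z-\delta,z+\delta)}w .$$

Suppose that $w^+=w^-$ almost everywhere. Then $w^+$ is a density of $\nu$, and it is continuous wherever $w^+=w^-$. Moreover, $\sum_k\sup_{[k,k+1]}w^+\le3H^*$. So $w^+$ is directly Riemann integrable, as required.

Otherwise there are $\kappa>0$ and a bounded set $E$ of positive measure on which $w^+-w^-\ge\kappa$. Let $I$ be a compact interval containing the 1-neighborhood of $E$. Choose $a_0$ positive on an interval long enough that $b_0>0$ on $I$, and take $a_1=\psi_j$. The corresponding functions $\eta_j$ converge on $\Lambda\cap I$ to $\eta_\infty=w/(b_0+w)$.

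At each point of $E$, the function $\eta_\infty$ has the two cluster values $w^\pm/(b_0+w^\pm)$ along $\Lambda$. They differ by at least

$$\kappa'=\frac{\kappa\,\min_Ib_0}{(\max_Ib_0+H^*)^2}.$$

For $s\le1$ and $z\in(E-s/2)\cap\Lambda$, it follows that

$$\liminf_{j\to\infty}\ \sup_{0\le u\le s}|\eta_j(z+u)-\eta_j(z)|\ge\kappa'/2 .$$

Lemma B.2 and Fatou's lemma give $\Theta_\nu(s)\ge|E|\,(\kappa'/2)^2\min_Ib_0$ for all $s\le1$. This is again a contradiction. ∎

### Theorem 3.1 (robust radius)

*Proof.* Put $\rho=2rR$, $I=[\log t_-,\log t_+]$ and $I_z=I\cap[z-\rho,z+\rho]$. For any bounded vector-valued function $F$, define

$$\Delta_F(x,z)=\sup_{z'\in I_z}\|G_F(x,e^{z'})-G_F(x,e^z)\|,\qquad z\in I .$$

The density of $\log T$ is at least $w_0t_-$ on $I$, and $|e^{z'}-e^z|\le\rho t_+$ for $z'\in I_z$. A density of finite total variation is directly Riemann integrable, so Theorem 2.2 gives

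$$\int_I\mathbb E\,\Delta_{F_\nu}(X,z)^2\,dz\le\frac{120\,V\rho t_+}{w_0t_-}.$$

Now let $D=F-F_\nu$. Fix $x$ and put $h(z)=G_D(x,e^z)$ and $q(z)=\mathbb E\|D(x+W_{e^z})\|^2$. Differentiating the Gaussian density gives

$$h'(z)=\mathbb E\Big[D(x+e^{z/2}Z)\,\frac{\|Z\|^2-N}2\Big],\qquad Z\sim\mathcal N(0,I).\tag{8}$$

By Cauchy–Schwarz, $\|h'\|\le\sqrt{Nq/2}$. Also $\|h\|\le\sqrt q$. Therefore

$$\begin{aligned}\Delta_D(x,z)^2&\le2\int_{I_z}\|h(u)-h(z)\|\,\|h'(u)\|\,du\\&\le\sqrt{2N}\int_{I_z}\Big(\tfrac32q(u)+\tfrac12q(z)\Big)du .\end{aligned}$$

Integration over $z\in I$ gives $\int_I\Delta_D(x,z)^2dz\le4\rho\sqrt{2N}\int_Iq\,dz$. For $x=X$, the expectation of $\int_Iq\,dz$ is at most $\mathcal E(F)/(w_0t_-)$. Using $\Delta_F^2\le2\Delta_{F_\nu}^2+2\Delta_D^2$ and $16\sqrt2<23$, we obtain

$$\int_I\mathbb E\,\Delta_F(X,z)^2\,dz\le\frac{rR\,\big(480\,Vt_++23\,\mathcal E(F)\sqrt N\big)}{w_0t_-}.$$

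Given $X$, the variable $\log\sigma(X)^2$ is uniform on a subinterval of $I$ of length $\ell$. By Markov's inequality, $\Delta_F(X,\log\sigma(X)^2)\le\varepsilon$ outside an event of probability at most (2).

Suppose this inequality holds, and let $A$ be the leading class at $X$. Take $x'$ in the open ball of radius (3) and put $t'=\sigma(x')^2$. Semi-elasticity gives $|\log t'-\log\sigma(X)^2|\le\rho$. Hence $\sqrt{t'}\ge\sigma(X)e^{-rR}$, and

$$G_F(X,t')_A\ge p_A-\varepsilon,\qquad G_F(X,t')_C\le p_B+\varepsilon\quad(C\ne A).$$

Apply (1) at the variance $t'$ to $F_A$ and to $1-F_C$. With $d=\|x'-X\|/\sqrt{t'}$,

$$G_F(x',t')_A\ge\Phi\big(\Phi^{-1}(p_A-\varepsilon)-d\big)>\Phi\big(\Phi^{-1}(p_B+\varepsilon)+d\big)\ge G_F(x',t')_C .$$

Thus $g_F(x')=A$. ∎

### Theorem 3.2 (optimality)

*Proof.* Let $\xi=\log(\chi_N^2/N)$ and $\tilde\xi=\log(\chi^2_{N-2}/N)$. The families $\sqrt N\xi$ and $\sqrt N\tilde\xi$, $N\ge3$, are tight. So there is an absolute $c_2\ge1$ such that $a=c_2/\sqrt N$ satisfies

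$$\mathbb P(|\xi|>a)\le10^{-3},\qquad\mathbb P(|\tilde\xi|>a)\le10^{-3}.$$

Take $c_1=4c_2$ and $\rho=2rR$. The hypotheses give $8a\le\rho\le1/2$ and $N\ge3$. Write $\zeta(y)=\log(\|y\|^2/N)$, so that $\zeta(W_t)$ has the law of $\log t+\xi$.

Both constructions attack the input $X=0$, where $\sigma(X)=\sigma_b$. By moving less than $R$ along the first axis, the attacker can shift the log-variance by any amount in $(-\rho,\rho)$. Suppose that $G_F(0,t')_B\ge0.8$ at the resulting variance $t'\ge1$. By (1), class $B$ then has probability at least $\Phi(0.84-0.25)>1/2$ at the perturbed point.

*Case 1: $\mathcal E_0\ge5a$.* Let $X=0$ and $Y=A$ almost surely, so that $F_\nu=e_A$. Put

$$m=\Big\lfloor\min\Big\{\frac{\mathcal E_0}{5a},\frac{\log2}\rho\Big\}\Big\rfloor\ge1,\qquad z_j=\log2+j\rho .$$

Let $F(y)=e_B$ if $|\zeta(y)-z_j|\le a$ for some $1\le j\le m$, and $F(y)=e_A$ otherwise. The density of $\log T$, and hence that of $\zeta(W_T)$, is at most $8/7$. Thus $\mathcal E(F)\le2\cdot2am\cdot\frac87\le\mathcal E_0$.

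Suppose that $\log\sigma_b^2\in(z_{j-1}+2a,\ z_j-2a)$ for some $1\le j\le m$. Then class $A$ has probability at least $0.999$. The attacker can move the log-variance to $z_j$, and $G_F(0,e^{z_j})_B\ge0.999$. This event has probability

$$\frac{m(\rho-4a)}{\log2}\ge\frac{m\rho}2\ge\frac14\min\Big\{\frac{\rho\,\mathcal E_0\sqrt N}{5c_2},\ \log2\Big\}.$$

Since $\mathcal E_0\sqrt N\ge1$ in this case, the claim follows.

*Case 2: $\mathcal E_0<5a$.* Now $1+\mathcal E_0\sqrt N\le1+5c_2$, so a probability of order $\rho$ suffices. With probability $1/10$, let $Y=A$ and $X=0$. Otherwise let $Y=B$ and $X\sim\mathcal N(0,2I)$. Take $F=F_\nu$, which has zero excess risk. By (6),

$$\frac{F(y)_B}{F(y)_A}=9\,\frac{\mathbb P\big(e^{\zeta(y)-\tilde\xi}\in[3,10]\big)}{\mathbb P\big(e^{\zeta(y)-\tilde\xi}\in[1,8]\big)}.$$

Recall that $a\le1/16$. The ratio is below $0.01$ when $\zeta(y)\in[a,\log3-a)$. It is above $8.9$ when $\zeta(y)\in[\log3+a,\log3+3a]$.

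Suppose that $Y=A$ and $\log\sigma_b^2\in(\log3-2a-\rho/2,\ \log3-2a)$. This interval lies in $[\log2,\log4]$, so the event has probability $\rho/(20\log2)$. On it, class $A$ has probability at least $0.999\cdot0.99>0.9$. The attacker can move the log-variance to $\log3+2a$, a shift smaller than $\rho$. There $G_F(0,3e^{2a})_B\ge0.999\cdot0.89>0.8$. ∎

### Theorem 4.1 (arbitrary variance functions)

*Proof.* Apply Lemma B.1 to the data $(X+W_{t_-},Y)$, the Brownian motion $(W_{t_-+t}-W_{t_-})_{t\ge0}$, and $v(t)=\lambda e^{-\lambda t}$. Then $\mathbb M$ is a probability measure and $S_u=X+W_{T-u}$ for $u<\tau$. Since $v(\cdot+u)=e^{-\lambda u}v$ on $(0,\infty)$,

$$M_u:=\mathbb E[e_Y\mid\mathcal F_u]=F_\nu(S_u)\quad\text{on }\{\tau>u\}.$$

Append the index $u=\infty$, with the full $\sigma$-algebra and $M_\infty=e_Y$. The class $A=f(S_0)$ is $\mathcal F_0$-measurable. Hence $1-(M_u)_A$ is a nonnegative martingale with mean $\mathbb P(Y\ne A)=\operatorname{err}_\nu$.

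By Doob's maximal inequality, outside an event of probability at most $2\operatorname{err}_\nu$ we have $(M_u)_A>1/2$ for all rational $u\ge0$ and for $u=\infty$. At $u=\infty$ this gives $Y=A$. At rational $u<\tau$ it gives $f(S_u)=A$. This proves part 1.

For part 2, let $\mathcal B$ be the misclassification event in part 1, and put

$$e^*=\sup_{t\in[t_-,t_+]}\big(1-G_f(X,t)_Y\big).$$

For every rational $u\in[0,\tau)$,

$$1-G_f(X,T-u)_Y\le\mathbb P(\mathcal B\mid X,Y,T).$$

By continuity of the profile, $e^*\le\mathbb P(\mathcal B\mid X,Y,T)$ on $\{T\ge t_+\}$. This event is independent of $(X,Y)$ and has probability $e^{-\lambda(t_+-t_-)}$. Therefore

$$\mathbb E\,e^*\le2e^{\lambda(t_+-t_-)}\operatorname{err}_\nu .$$

By Markov's inequality, $e^*<\Phi(-R/\sqrt{t_-})$ outside an event of probability at most (5). In that case $G_f(X,t)_Y>\Phi(R/\sqrt{t_-})$ for all $t\in[t_-,t_+]$. Inequality (1) then gives $G_f(x',t)_Y>1/2$ whenever $\|x'-X\|\le R$. ∎
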